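\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\ketbra}[2]{\ket{#1}\!\bra{#2}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\fu}{\mathfrak{u}}
\newcommand{\fJ}{\mathfrak{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem*{theorem*}{Theorem}

\title{An elementary proof of the query bounds for unitarity estimation}
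\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Wang, Long and Ying (IEEE Trans.\ Inf.\ Theory 2023) bounded the number of calls needed to estimate the unitarity of a channel in dimension $d\ge2$ to additive precision $\epsilon\le1/3$. It is $\Theta(\epsilon^{-2})$ with coherent access, and lies between $\Omega(\sqrt d+\epsilon^{-2})$ and $O(\sqrt d\cdot\epsilon^{-2})$ with incoherent access. We give short, self-contained proofs of all these bounds. The difficult one says that an incoherent algorithm, even with adaptivity and ancillas, needs $\Omega(\sqrt d)$ calls to tell a Haar-random unitary from the completely depolarizing channel. We derive it from the orthogonality of monomials in random phases and a birthday bound. Schur--Weyl duality, the Weingarten matrix and permanents are not used, and the only Haar integral evaluated for this bound is the second moment of a random state.
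\end{abstract}

\section{Introduction}
Some properties of a quantum channel can be tested with a few calls if quantum data can be kept from one call to the next, but require exponentially many calls in the number of qubits otherwise~\cite{ACQ22,CCHL21}. Being unitary is a basic example. Without quantum memory, the optimal test measures about $\sqrt d$ outputs and counts collisions, so its cost comes from the birthday paradox. The matching lower bound, however, was obtained from the representation theory of the unitary group~\cite{CWLY23}. In this paper, we show that the lower bound also follows from counting collisions.

\medskip
\textbf{Problem statement}. Let $\cE$ be an unknown channel on a $d$-dimensional system, possibly trace-decreasing. Its \emph{unitarity} is the purity of its Jamio{\l}kowski state:
\begin{equation}\label{eq:def}
\fu(\cE):=\tr\bigl(\fJ(\cE)^2\bigr),\qquad
\fJ(\cE):=\frac1d\sum_{i,j}\cE(\ketbra ij)\otimes\ketbra ij .
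\end{equation}
To \emph{estimate the unitarity to precision $\epsilon$} is to output, for every $\cE$, a number within $\epsilon$ of $\fu(\cE)$ with probability at least $2/3$.

\medskip
\textbf{Coherent/incoherent access}. We use the two models of \cite{ACQ22,CCHL21,CWLY23}. In both, a call applies $\cE\otimes\cI$ to a main system and a finite-dimensional ancilla system.
\begin{enumerate}
\item With \emph{coherent access}, arbitrary quantum operations may be placed between the calls.
\item With \emph{incoherent access}, every call acts on a freshly prepared state of the two systems and is followed by a joint POVM. Only the classical outcome is kept. The algorithm is \emph{adaptive} if earlier outcomes influence later states and POVMs.
\end{enumerate}
Classical randomness and recorded outcomes do not count towards the size of the ancilla.

\subsection{Our results}
We reprove the two main theorems of Chen, Wang, Long and Ying~\cite{CWLY23}. To exclude degenerate cases, we take $d\ge2$ and $0<\epsilon\le1/3$ throughout. All implied constants are absolute.

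\begin{theorem*}[Upper bounds \cite{CWLY23}, see Section~\ref{sec:upper}]
The unitarity of a possibly trace-decreasing channel in dimension $d$ can be estimated to precision $\epsilon$ with the following resources.
\begin{itemize}
\item \textbf{Coherent access}: $O(\epsilon^{-2})$ calls and an ancilla of dimension $O(d)$.
\item \textbf{Incoherent access}: $O(\sqrt d\cdot\epsilon^{-2})$ non-adaptive calls and no ancilla.
\end{itemize}
\end{theorem*}

\begin{theorem*}[Lower bounds \cite{CWLY23}, see Section~\ref{sec:lower}]
For $d\ge2$ and $0<\epsilon\le1/3$, estimating the unitarity to precision $\epsilon$ requires the following, even with adaptivity and ancillas of any size.
\begin{itemize}
\item \textbf{Coherent access}: $\Omega(\epsilon^{-2})$ calls.
\item \textbf{Incoherent access}: $\Omega(\sqrt d+\epsilon^{-2})$ calls.
\end{itemize}
\end{theorem*}

The difficulty lies in the term $\sqrt d$, which comes from distinguishing a Haar-random unitary from the completely depolarizing channel. For that problem, the bound $\Omega(d^{1/3})$ was proved in \cite{ACQ22} and extended to arbitrary ancillas in \cite{CCHL21}, and the tight bound $\Omega(\sqrt d)$ is due to \cite{CWLY23}. Our main contribution is a new proof of the tight bound (Theorem~\ref{thm:dvu}). Table~\ref{tab} compares it with the earlier arguments.

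\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lp{0.66\textwidth}}
\toprule
Proof & Ingredients\\
\midrule
Original \cite{CWLY23} & Schur--Weyl duality; spectrum of the Weingarten matrix; structure of finite-dimensional $C^*$-algebras; a permanent inequality\\
Via \cite{SHH24} and \cite{Marcus63} & Schur--Weyl duality; spectrum of the Weingarten matrix; an operator inequality for the Haar twirl; a permanent inequality\\
This paper & Orthogonality of monomials; second moment of a random state; a union bound\\
\bottomrule
\end{tabular}
\caption{What the proofs of the $\Omega(\sqrt d)$ bound use, once their cited lemmas are unfolded.}
\label{tab}
\end{table}

\subsection{Overview of the techniques}
\textbf{Upper bound}. We follow the plan of \cite{CWLY23}, which reduces unitarity to overlaps of output states. These are measured by the SWAP test~\cite{BCWW01}, or by the collision estimator analyzed by Anshu, Landau and Liu~\cite{ALL22}. The saving is in the analysis. A constant bound on the second moment of the estimator is enough, and this avoids the fourth-order Haar integrals in the variance calculations of \cite{ALL22,CWLY23}.

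\medskip
\textbf{Lower bound}. The tree method of Chen, Cotler, Huang and Li~\cite{CCHL21} reduces the $\Omega(\sqrt d)$ bound to the inequality
\begin{equation}\label{eq:goal}
\E_U\prod_{t=1}^T|\tr(X_tU)|^2\ \ge\ \bigl(1-O(T^2/d)\bigr)\,d^{-T}
\end{equation}
for a Haar-random $U$ and matrices $X_t$ of unit Frobenius norm. In \cite{CWLY23}, the left side is compared with the permanent of the Gram matrix of the $X_t$, written as a sum over permutation operators. That permanent is at least $1$ by an inequality of Marcus~\cite{Marcus63} (see also \cite[Lemma~5.12]{CCHL21} and \cite{BCSSL25}). The shortest derivation that we can assemble from later work takes the comparison from the approximate Haar twirl of Schuster, Haferkamp and Huang~\cite[Lemma~1]{SHH24}. This rests on the Weingarten formula and the approximate orthogonality of permutation operators~\cite{Harrow23}. Both routes analyze the full $T$-th moment operator of the Haar measure.

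We avoid that operator. Regard the squared moduli of the entries of $X_t$ as the distribution of a random cell in a $d\times d$ grid. Averaging only over phases and permutations shows that the left side of \eqref{eq:goal} is at least $d^{-T}$ times the probability that the $T$ cells lie in distinct rows and distinct columns. In random bases, this probability is $1-O(T^2/d)$.

Combining random phases, a random permutation and a random basis that makes collisions rare is the idea of the $PFC$ ensemble of Metger, Poremba, Sinha and Yuen~\cite{MPSY24}. Writing a Haar unitary itself in this form, with a random basis on one or both sides, appears in the work of Ma and Huang~\cite{MH24}; see also \cite{DHP26}. What we add is Lemma~\ref{lem:phase}, which allows all colliding terms to be dropped from each transcript probability with no error term. It is a counterpart, for random phases, of the Gaussian form of Marcus's inequality due to Arias-de-Reyna~\cite{Arias98}. Its proof consists of conjugating one factor of the product.

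For the $\Omega(\epsilon^{-2})$ bound we keep the family of hard channels of \cite{CWLY23}. A call to such a channel can be simulated from one toss of a biased coin, so their teleportation argument is not needed.

\medskip
\textbf{Discussion}. Our error term in \eqref{eq:goal} is $2T(T-1)/(d+1)$, where \cite{CWLY23} has $T^2/d$. This affects only the constant hidden in $\Omega(\sqrt d)$. We do not address the gap between $\sqrt d+\epsilon^{-2}$ and $\sqrt d\cdot\epsilon^{-2}$. Nor do we revisit the supplementary results of \cite{CWLY23} on gate fidelity and on another definition of unitarity.

\section{Preliminaries}
We write $[d]=\{1,\dots,d\}$ and $\|X\|_2^2=\tr(X^\dag X)$. A \emph{partial density operator} is a positive semidefinite matrix of trace at most $1$.

\subsection{Quantum channels}
A channel is a completely positive, trace-non-increasing map on $d\times d$ matrices. As in \cite{CWLY23}, an experiment that applies $\cE$ to a state $\rho$ reports a failure $\bot$ with probability $1-\tr\cE(\rho)$. A unitary $U$ defines the channel $\cU(\rho)=U\rho U^\dag$, and $\cD(\rho)=\tr(\rho)I/d$ is the completely depolarizing channel. By \eqref{eq:def}, $\fu(\cU)=1$ and $\fu(\cD)=1/d^2$.

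\subsection{Random states}
Let $\ket\psi$ be a uniformly random unit vector in $\mathbb C^d$, and put $\psi=\ketbra\psi\psi$. We use the cases $k=2,3$ of the standard formula
\begin{equation}\label{eq:moment}
\E\,\psi^{\otimes k}=\frac{\sum_{\tau\in\mathbb S_k}P_\tau}{d(d+1)\cdots(d+k-1)},
\end{equation}
where $P_\tau$ permutes the tensor factors~\cite[Proposition~6]{Harrow13}. (To check it entrywise, write a standard complex Gaussian vector as $g=\|g\|\,\ket\psi$. The two factors are independent, $\E\|g\|^{2k}$ is the denominator, and $\E[g_i^a\bar g_i^{\,b}]=a!\,\delta_{ab}$ gives the numerator.)

\begin{lemma}[Collisions in a random basis]\label{lem:collision}
Let $\rho,\sigma$ be partial density operators and let $V$ be a Haar-random unitary. Put $p_b=\bra bV\rho V^\dag\ket b$ and $q_b=\bra bV\sigma V^\dag\ket b$ for $b\in[d]$. Then
\begin{equation}\label{eq:collision}
\E\sum_b p_bq_b=\frac{\tr(\rho)\tr(\sigma)+\tr(\rho\sigma)}{d+1}\le\frac2{d+1},
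\qquad
\E\sum_b p_b^3\le\frac6{(d+1)^2}.
\end{equation}
\end{lemma}
\begin{proof}
Each $V^\dag\ket b$ is a uniformly random unit vector. Take the trace of \eqref{eq:moment} against $\rho\otimes\sigma$ and $\rho^{\otimes3}$, respectively. Each permutation contributes at most $1$ to the numerator.
\end{proof}

\section{Upper bounds}\label{sec:upper}
\subsection{From purity to unitarity}
The following identity is a rearrangement of \cite[Theorem~1]{CWLY23}.

\begin{proposition}\label{prop:identity}
For every channel $\cE$,
\[
\fu(\cE)=\Bigl(1+\frac1d\Bigr)\E_\psi\tr\bigl(\cE(\psi)^2\bigr)-\tr\bigl(\cE(I/d)^2\bigr).
\]
\end{proposition}
\begin{proof}
By \eqref{eq:moment}, $d(d+1)\,\E\,\psi^{\otimes2}=I\otimes I+\sum_{i,j}\ketbra ij\otimes\ketbra ji$. Apply the linear functional $A\otimes B\mapsto d^{-2}\tr(\cE(A)\cE(B))$ to both sides. By \eqref{eq:def}, it sends the last sum to $\fu(\cE)$.
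\end{proof}

An \emph{$n$-copy purity routine} takes $n$ copies of any partial density operator $\rho$ and returns a real number $Z$ with $\E Z=\tr(\rho^2)$ and $\E Z^2\le9$. Algorithm~\ref{alg} turns such a routine into an estimator of the unitarity. The input $I/d$ is prepared without an ancilla, by drawing a fresh uniformly random basis state for each call.

\begin{algorithm}[ht]
\caption{Estimating $\fu(\cE)$ from a purity routine}\label{alg}
\begin{algorithmic}[1]
\For{$r=1,\dots,N:=\lceil135/\epsilon^2\rceil$}
\State draw a uniformly random pure state $\psi$ and run the routine on $\cE(\psi)$ to get $Z_r$
\State run the routine on $\cE(I/d)$ to get $Z'_r$
\EndFor
\State \textbf{return} the mean of the numbers $Y_r=(1+1/d)Z_r-Z'_r$
\end{algorithmic}
\end{algorithm}

The $Y_r$ are independent, $\E Y_r=\fu(\cE)$ by Proposition~\ref{prop:identity}, and $\Var Y_r\le4\cdot9+9=45$. By Chebyshev's inequality, the error exceeds $\epsilon$ with probability at most $1/3$. The algorithm makes $2nN=O(n\epsilon^{-2})$ calls, so it remains to give a routine in each model.

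\subsection{Coherent access}
\begin{theorem}[Upper bound, coherent access]
With coherent access, $O(\epsilon^{-2})$ calls and an $O(d)$-dimensional ancilla suffice to estimate $\fu(\cE)$ to precision $\epsilon$.
\end{theorem}
\begin{proof}
Store one copy of $\rho$ in the ancilla, produce a second, and measure the swap operator using one control qubit. Let $Z=\pm1$ be the result, with $Z=0$ on failure. Then $\E Z=\tr(\mathrm{SWAP}\,\rho^{\otimes2})=\tr(\rho^2)$ and $Z^2\le1$. This is a $2$-copy purity routine with an ancilla of dimension $2d$.
\end{proof}

\subsection{Incoherent access}
\begin{theorem}[Upper bound, incoherent access]
With incoherent access, $O(\sqrt d\cdot\epsilon^{-2})$ non-adaptive calls and no ancilla suffice to estimate $\fu(\cE)$ to precision $\epsilon$.
\end{theorem}
\begin{proof}
Let $m=\lceil\sqrt{d+1}\,\rceil$. Draw a Haar-random $V$ and measure $2m$ copies of $\rho$ in the basis $\{V^\dag\ket b\}_b$. Call the outcomes $x_1,\dots,x_m,y_1,\dots,y_m\in[d]\cup\{\bot\}$. Return $Z=R-B$, where
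\[
R=\frac{d+1}{m^2}\sum_{j,k=1}^m\mathbf 1[x_j=y_k\ne\bot],\qquad B=\mathbf 1[x_1\ne\bot,\ y_1\ne\bot].
\]
We have $\E B=\tr(\rho)^2$, so Lemma~\ref{lem:collision} gives $\E Z=\tr(\rho^2)$.

Put $s_2=\sum_bp_b^2$ and $s_3=\sum_bp_b^3$, with $p_b$ as in that lemma. Given $V$, the product of the indicators indexed by $(j,k)$ and $(j',k')$ has mean $s_2$, $s_3$ or $s_2^2$, according as both, one or neither of $j=j'$ and $k=k'$ hold. By Cauchy--Schwarz, $s_2^2\le s_3\sum_bp_b\le s_3$. Hence
\[
\E R^2\le(d+1)^2\Bigl(\frac{\E s_2}{m^2}+\E s_3\Bigr)\le\frac{2(d+1)}{m^2}+6\le8 .
\]
Since $R,B\ge0$, we get $\E Z^2\le\E R^2+\E B^2\le9$. This is a $2m$-copy purity routine. All inputs and bases in Algorithm~\ref{alg} can be drawn before the first call.
\end{proof}

\section{Lower bounds}\label{sec:lower}
\subsection{Prerequisites}
Following \cite{CCHL21}, we view an incoherent algorithm with $T$ calls as a tree whose leaves are the sequences of outcomes. To bound its average success probability, we may fix its internal randomness. We may also purify its input states by enlarging the ancilla, and split its POVM elements into rank-one pieces, since the extra information can be ignored. A leaf $\ell$ then determines the input $\ket{\phi_t}$ and the observed POVM element $\ketbra{\eta_t}{\eta_t}$ in each round $t$, where $\ket{\eta_t}$ need not be normalized. The probability of the leaf is
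\begin{equation}\label{eq:leaf}
p^{\cE}(\ell)=\prod_{t=1}^T\bra{\eta_t}(\cE\otimes\cI)(\ketbra{\phi_t}{\phi_t})\ket{\eta_t}.
\end{equation}
For POVMs with a continuum of outcomes, read $p^\cE$ as a density.

\subsection{Depolarizing vs unitary channel}
\begin{problem}\label{prob}
A fair coin decides whether $\cE=\cD$ or $\cE=\cU$, where $U$ is drawn once from the Haar measure. Given access to $\cE$, determine the result of the coin toss.
\end{problem}

\begin{theorem}[Depolarizing vs unitary channel, incoherent access]\label{thm:dvu}
An incoherent algorithm with $T$ calls, possibly adaptive and ancilla-assisted, solves Problem~\ref{prob} with probability at most
\[
\frac12+\frac{T(T-1)}{d+1}.
\]
In particular, success probability $2/3$ requires $T\ge\sqrt{d/6}$.
\end{theorem}

We use the following precise form of \eqref{eq:goal}, which is proved in Section~\ref{sec:key}.

\begin{lemma}\label{lem:key}
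Let $\delta=2T(T-1)/(d+1)$. For all $d\times d$ matrices $X_1,\dots,X_T$ and a Haar-random $U$,
\[
\E_U\prod_{t=1}^T|\tr(X_tU)|^2\ \ge\ (1-\delta)\prod_{t=1}^T\frac{\|X_t\|_2^2}{d}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dvu}]
Fix a leaf $\ell$ and put $X_t=\tr_{\mathrm{anc}}\ketbra{\phi_t}{\eta_t}$, so that $\bra{\eta_t}(K\otimes I)\ket{\phi_t}=\tr(X_tK)$ for every matrix $K$. The channel $\cU$ has the single Kraus operator $U$, and $\cD$ has the Kraus operators $\ketbra ij/\sqrt d$. Thus \eqref{eq:leaf} gives
\[
p^{\cU}(\ell)=\prod_t|\tr(X_tU)|^2,\qquad p^{\cD}(\ell)=\prod_t\frac{\|X_t\|_2^2}{d}.
\]
By Lemma~\ref{lem:key}, $\E_U\,p^{\cU}(\ell)\ge(1-\delta)\,p^{\cD}(\ell)$. Let $S$ be the set of leaves at which the algorithm answers ``depolarizing''. Its success probability is
\[
\frac12\,p^{\cD}(S)+\frac12\bigl(1-\E_U\,p^{\cU}(S)\bigr)\le\frac12+\frac\delta2\,p^{\cD}(S)\le\frac12+\frac\delta2 .\qedhere
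\]
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}
Let $\Delta_T$ be the set of tuples $\mathbf i=(i_1,\dots,i_T)\in[d]^T$ with pairwise distinct entries. Let $z_1,\dots,z_d$ be independent and uniform on the unit circle. The monomials $z_1^{\alpha_1}\cdots z_d^{\alpha_d}$, $\alpha\in\mathbb Z^d$, are then orthonormal.

\begin{lemma}[Random phases]\label{lem:phase}
For all complex linear forms $L_t=\sum_{i=1}^da_{t,i}z_i$,
\[
\E_z\,|L_1\cdots L_T|^2\ \ge\ \sum_{\mathbf i\in\Delta_T}\prod_{t=1}^T|a_{t,i_t}|^2 .
\]
\end{lemma}
\begin{proof}
We use induction on $T$. For $T=0$, both sides equal $1$. For $T\ge1$, let $f=L_1\cdots L_{T-1}$, and let $f_i$ be the polynomial obtained from $f$ by setting $z_i=0$. Since $\bar z_i=z_i^{-1}$ and $z_i$ divides $f-f_i$,
\[
\overline{L_T}\,f=\sum_{i=1}^d\overline{a_{T,i}}\;z_i^{-1}f_i+g
\]
for a polynomial $g$. In every monomial of $z_i^{-1}f_i$, the variable $z_i$, and no other, has a negative exponent. The $d+1$ summands therefore share no monomial, so they are orthogonal. Hence
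\[
\E|L_Tf|^2=\E|\overline{L_T}\,f|^2\ge\sum_{i=1}^d|a_{T,i}|^2\;\E|f_i|^2 .
\]
Now $f_i$ is the product of $L_1,\dots,L_{T-1}$ with their $i$-th coefficients set to zero. By induction, $\E|f_i|^2$ is at least the sum of $\prod_{t<T}|a_{t,i_t}|^2$ over the tuples in $\Delta_{T-1}$ that avoid $i$. The claim follows, with $i_T=i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By homogeneity, assume $\|X_t\|_2=1$ for all $t$. Assume also $T\le d$, since otherwise $\delta>1$. Draw Haar-random unitaries $V,W$, a uniform permutation $\pi$ of $[d]$, and the phases $z$, all independently. By invariance of the Haar measure,
\[
U=V\Bigl(\sum_iz_i\ketbra{\pi(i)}{i}\Bigr)W
\]
is Haar-random, and $\tr(X_tU)=\sum_i\bra iWX_tV\ket{\pi(i)}\,z_i$. Define
\[
\mu_t(i,j)=|\bra iWX_tV\ket j|^2 .
\]
For fixed $V$ and $W$, this is a probability distribution on the cells of the grid $[d]\times[d]$.

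Apply Lemma~\ref{lem:phase} and then average over $\pi$. For $\mathbf i\in\Delta_T$, the tuple $(\pi(i_1),\dots,\pi(i_T))$ is uniform on $\Delta_T$, and $|\Delta_T|\le d^T$. Therefore
\begin{equation}\label{eq:grid}
\E_{\pi,z}\prod_t|\tr(X_tU)|^2
\ \ge\ \sum_{\mathbf i\in\Delta_T}\E_\pi\prod_t\mu_t\bigl(i_t,\pi(i_t)\bigr)
\ \ge\ d^{-T}\sum_{\mathbf i,\mathbf j\in\Delta_T}\prod_t\mu_t(i_t,j_t).
\end{equation}
The last sum is the probability that $T$ cells, drawn independently from $\mu_1,\dots,\mu_T$, lie in distinct rows and distinct columns.

It remains to average this probability over $V$ and $W$. The row and column marginals of $\mu_t$ are
\[
\bra iW(X_tX_t^\dag)W^\dag\ket i\qquad\text{and}\qquad\bra jV^\dag(X_t^\dag X_t)V\ket j ,
\]
where $X_tX_t^\dag$ and $X_t^\dag X_t$ are fixed density operators. By the first bound in \eqref{eq:collision}, any two of the $T$ cells share a row with average probability at most $2/(d+1)$, and likewise for a column. By a union bound, the last sum in \eqref{eq:grid} has mean at least $1-\binom T2\frac4{d+1}=1-\delta$.
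\end{proof}

\subsection{Unitarity estimation}
Since $d\ge2$ and $\epsilon\le1/3$, every unitary $U$ satisfies
\begin{equation}\label{eq:gap}
\fu(\cU)-\fu(\cD)=1-d^{-2}\ge\tfrac34>2\epsilon .
\end{equation}

\begin{theorem}[Lower bound, coherent access]\label{thm:coin}
Estimating the unitarity to precision $\epsilon\le1/3$ with coherent access requires $\Omega(\epsilon^{-2})$ calls.
\end{theorem}
\begin{proof}
By \eqref{eq:gap}, at least one call is needed, so we may assume $\epsilon\le1/12$. Let $C$ be the cyclic shift of the basis, and put $\cE_r(\rho)=r\rho+(1-r)C\rho C^\dag$. Since $\tr C=0$, the state $\fJ(\cE_r)$ is a mixture of two orthogonal pure states, and $\fu(\cE_r)=r^2+(1-r)^2$. The values at $r=3/4$ and $r=3/4+3\epsilon$ differ by $3\epsilon+18\epsilon^2>2\epsilon$. So an estimator identifies either of these two channels with probability at least $2/3$.

A call to $\cE_r$ can be simulated by tossing a coin with heads probability $r$ and applying $I$ or $C$ accordingly. An estimator with $T$ calls therefore distinguishes the distributions $P$ and $Q$ of $T$ tosses with $r=3/4$ and $r=3/4+3\epsilon$, which forces $\|P-Q\|_1\ge2/3$. By Cauchy--Schwarz,
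\[
\frac49\le\|P-Q\|_1^2\le\sum_x\frac{Q(x)^2}{P(x)}-1=(1+48\epsilon^2)^T-1 .
\]
Thus $T\ge\ln(13/9)/(48\epsilon^2)$.
\end{proof}

\begin{theorem}[Lower bound, incoherent access]
Estimating the unitarity to precision $\epsilon\le1/3$ with incoherent access requires $\Omega(\sqrt d+\epsilon^{-2})$ calls, even with adaptivity and ancillas.
\end{theorem}
\begin{proof}
By \eqref{eq:gap}, an estimator solves Problem~\ref{prob} with probability at least $2/3$, so it makes $\Omega(\sqrt d)$ calls by Theorem~\ref{thm:dvu}. Incoherent access is a special case of coherent access, so it also makes $\Omega(\epsilon^{-2})$ calls by Theorem~\ref{thm:coin}. The larger of these two bounds is at least half their sum.
\end{proof}

\end{document}
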